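# The Rank of the Bipartite Implication Polytope: Worst-Case Bounds and Exact Integrality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bipartite implication polytope models two selections that determine a third one through a relation matrix. Burlacu, Gemander and Kuen proved that it is described by the $n$-block inequalities with $n$ up to some finite rank, which they left unspecified. We make this theorem quantitative. Consider matrices with at most $\alpha\ge2$ rows, $\beta\ge2$ columns and $\gamma\ge3$ distinct entries, and let $k\le t$ be the two smallest of the numbers $\alpha-1$, $\beta-1$, $\gamma-2$. The largest rank of such a matrix lies between $(1+\lfloor t/k\rfloor)^k$ and $(2+2t/k)^k$, and it equals $t+1$ if $k=1$.

We also determine exactly what is lost by stopping at rank $m$: for the minimization of non-negative costs, the worst-case integrality gap is $1+1/(2m)$. Finally, we extend the description to arbitrary relations on $r\ge3$ sets, which includes several implying sets and set-valued implications. There, the worst-case gap is $1+(r-2)/(2m)$, and we determine the logarithm of the worst-case rank up to an absolute constant factor.

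**Keywords:** Bipartite Implication Polytope, Multiple-Choice Constraints, Convex Hull, Integrality Gap, Hypergraph Covers

**MSC Codes:** 90C09, 90C27, 90C57, 05C65

## 1 Introduction

The bipartite implication polytope

$$BIP(M):=\operatorname{conv}\Big\{(x,y,z)\in\{0,1\}^{\alpha+\beta+\gamma}\ \Big|\ x_iy_j\le z_{M_{ij}}\ \forall i,j,\ \sum_i x_i=\sum_j y_j=\sum_l z_l=1\Big\}$$

of an $\alpha\times\beta$ matrix $M$ with entries $1,\dots,\gamma$ is due to Burlacu, Gemander and Kuen [5]. Their main theorem says that the $n$-block inequalities with $n\le\bar n$ describe it for some finite $\bar n$. We call the least such $\bar n$ the *rank* of $M$. In this paper, we ask how large the rank can be, and how good the relaxation is when only a few blocks are allowed.

**Potential Applications** The polytope occurs in stochastic railway timetabling and in the quadratic assignment problem. In the experiments of [5], most separated cuts have a single block, although much larger block numbers are also reported. Our bounds fit both observations: exactness can require exponentially many blocks, while a few blocks already give a guarantee that does not depend on the matrix. For applications to nonlinear functions, [5, Section 8] proposes extending the theory to more than two implying sets and to set-valued matrices. We treat both extensions.

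**Related Literature** The closest work is [5], which proves finiteness of the rank and polynomial-time separation. It contains neither a general bound on the rank nor an approximation guarantee. Related polytopes with multiple-choice constraints are studied in [3, 11].

We read block inequalities as multiple covers of a partite hypergraph. Finiteness of the rank then becomes an instance of blocking duality [7]. Lovász [9] proved that the cover number of an $r$-partite hypergraph is at most $r/2$ times its fractional cover number, and Aharoni, Holzman and Krivelevich [1] showed that this factor is optimal. The case $m=1$ of our upper bound on the gap is the weighted form of Lovász's theorem, and our proof of that bound extends his rounding with correlated thresholds. For sharpness we use a different construction from [1]. Our example has to be the graph of a function, and one point has to satisfy the inequalities of all ranks up to $m$.

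Determinants of sparse binary matrices are studied in [4]. In our setting, Hadamard's inequality gives a rank bound that is exponential in $\alpha+\beta+\gamma$. We use instead the standard device of expanding a determinant around a totally unimodular submatrix. Repeated doubling is a familiar source of large coefficients; see [6] for a recent example concerning multilinear relaxations. When the number of sets is unbounded, we also use the ill-conditioned matrices of Alon and Vũ [2], which build on a construction of Håstad [8].

**Contribution** We strengthen the main theorem of [5] in three ways.

- We bound the worst-case rank from both sides, for every shape of the matrix. With $1\le k\le t$ as in the abstract, the bounds determine its $k$-th root up to a factor of three. The worst-case rank is therefore $\Theta(t^k)$ for fixed $k$, and exponential in $k$ for $t=k$ (Corollary 13).
- We determine the exact worst-case integrality gap of every rank-$m$ closure for the minimization of non-negative costs (Theorem 16).
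- We give a complete description for arbitrary relations on $r\ge3$ sets. The gap is again exact, and the logarithm of the worst-case rank is determined up to a factor that depends neither on $r$ nor on the sizes of the sets (Theorem 12).

**Structure of the Paper** Section 2 fixes the setting, and Section 3 extends the block inequalities to arbitrary relations. We bound the rank in Section 4 and determine the integrality gap in Section 5. Section 6 states what remains open.

## 2 Problem Definition

Let $r\ge3$, let $V_1,\dots,V_r$ be finite disjoint sets, and let $V$ be their union. When we use sets of numbers for the $V_h$, we mean disjoint copies of them. We write $[n]:=\{1,\dots,n\}$.

A *relation* is a non-empty set $R\subseteq V_1\times\dots\times V_r$. For a tuple $e$, let $\chi^e\in\{0,1\}^V$ be its incidence vector, and put $w(e):=w^\top\chi^e$ for $w\in\mathbb R^V$. We study the polytope

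$$P(R):=\operatorname{conv}\{\chi^e : e\in R\}\ \subseteq\ \Delta:=\Big\{p\in\mathbb R^V_{\ge0}\ \Big|\ \sum_{v\in V_h}p_v=1\ \ \forall h\in[r]\Big\}.$$

We call $R$ *functional* if it is the graph of a surjective map $V_1\times\dots\times V_{r-1}\to V_r$. In this case there are $r-1$ implying sets and one implied set. General relations also allow a combination to imply a set of possible choices.

As in [5], every $l\in[\gamma]$ is assumed to occur in $M$. Then $R_M:=\{(i,j,M_{ij}) : i\in[\alpha],\,j\in[\beta]\}$ is functional, and $P(R_M)=BIP(M)$.

We recall the inequalities of [5]. Choose non-empty row sets $X_1\supseteq\dots\supseteq X_n$ and non-empty column sets $Y_1\subseteq\dots\subseteq Y_n$. Let $a_i$ count the row sets containing $i$, and let $b_j$ count the column sets containing $j$. The *$n$-block inequality* is

$$a^\top x+b^\top y\le c^\top z+n,\qquad c_l:=\max_{(i,j):\,M_{ij}=l}\max\{0,\,a_i+b_j-n\}.\tag{1}$$

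The *rank-$m$ closure* $P^{(m)}(M)$ consists of the points of $\Delta$ that satisfy all $n$-block inequalities with $n\le m$.

**Theorem 1** ([5], Theorem 6)**.** *For every $M$ there is an $\bar n\in\mathbb N$ with $P^{(\bar n)}(M)=BIP(M)$.*

Our proofs do not use this theorem, and they make no assumption on the dimension of $P(R)$.

## 3 Valid Inequalities

In this section, we define a class of valid inequalities for every relation and show that it gives the closures of [5] for matrices.

### 3.1 n-Cover Inequalities

**Definition 2.** For an integer $n\ge1$, an *$n$-cover* of $R$ is a vector $w\in\{0,\dots,n\}^V$ with $w(e)\ge n$ for all $e\in R$. It is *reduced* if it has a zero entry in every $V_h$. The *rank-$m$ closure* of $R$ is

$$P^{(m)}(R):=\{p\in\Delta \mid w^\top p\ge n\text{ for all }n\le m\text{ and all }n\text{-covers }w\}.$$

The *rank* of $R$ is the least $m\ge1$ with $P^{(m)}(R)=P(R)$.

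Clearly, $P(R)\subseteq P^{(m)}(R)$.

**Lemma 3.** *The reduced covers suffice to define $P^{(m)}(R)$. Moreover, if $w\in\mathbb Z^V_{\ge0}$, $n\in[m]$ and $w(e)\ge n$ for all $e\in R$, then $w^\top p\ge n$ holds on $P^{(m)}(R)$.*

*Proof.* Take such $w$ and $n$. Let $\mu_h$ be the minimum of $w$ on $V_h$, and put $n':=n-\sum_h\mu_h\le n$. If $n'\le0$, then $w^\top p\ge n$ holds on all of $\Delta$.

Otherwise, set $w'_v:=\min\{w_v-\mu_h,\,n'\}$ for $v\in V_h$. This is a reduced $n'$-cover, and $w^\top p\ge w'^\top p+\sum_h\mu_h$ on $\Delta$. Hence the inequality of $w'$ implies $w^\top p\ge n$. Both claims follow. □

### 3.2 Relation to n-Block Inequalities

**Lemma 4.** *We have $P^{(m)}(R_M)=P^{(m)}(M)$ for all $M$ and $m$.*

*Proof.* Given (1), consider the vector $w$ with entries $n-a_i$, $n-b_j$ and $c_l$. It is an $n$-cover, and on $\Delta$ the inequality $w^\top p\ge n$ is equivalent to (1).

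Conversely, let $w$ be a reduced $n$-cover. Put $a_i:=n-w_i$ for the rows and $b_j:=n-w_j$ for the columns. These coefficients come from the non-empty nested sets

$$X_g:=\{i : a_i\ge g\},\qquad Y_g:=\{j : b_j>n-g\},\qquad g\in[n].$$

The cover condition gives $w_l\ge c_l$ for every entry $l$. Hence (1) implies $w^\top p\ge n$ on $\Delta$. Lemma 3 completes the proof. □

## 4 Convex Hull

We now bound the rank in terms of the sizes of the sets. For $s=(s_1,\dots,s_r)\in\mathbb Z^r_{\ge0}$, we consider two classes:

- $\mathcal G(s)$ contains all relations with $|V_h|\le s_h+1$ for all $h$.
- $\mathcal F(s)$ contains all functional relations with $|V_h|\le s_h+1$ for $h<r$ and $|V_r|\le s_r+2$.

Let $\kappa_1\ge\dots\ge\kappa_r$ be the entries of $s$ in sorted order, and put

$$t:=\kappa_2,\qquad k:=\kappa_3+\dots+\kappa_r,\qquad D:=k+t+\min\{\kappa_1,\,k+t\}.\tag{2}$$

### 4.1 Upper Bounds on the Rank

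Call a non-singular binary matrix *admissible* if its columns can be partitioned into groups $G_1,\dots,G_r$ with $|G_h|\le\kappa_h$ such that each row has at most one 1 in each group. The empty matrix is admissible and has determinant 1.

**Lemma 5.** *The rank of a relation $R\in\mathcal G(s)\cup\mathcal F(s)$ is at most the largest absolute determinant of an admissible matrix.*

*Proof.* Let $Q:=\{w\in\mathbb R^V_{\ge0} : w(e)\ge1\ \forall e\in R\}$. Suppose that $p\in\Delta$ satisfies $w^\top p\ge1$ for all vertices $w$ of $Q$. Since $p\ge0$, the same inequality holds for all $w\in Q$. By linear programming duality, there are $\eta_e\ge0$ with

$$\sum_{e\in R}\eta_e\chi^e\le p,\qquad \sum_{e\in R}\eta_e\ge1.$$

Summing the first inequality over each $V_h$ shows that both hold with equality. Thus $p\in P(R)$, and the vertices of $Q$ describe $P(R)$ within $\Delta$.

Let $w$ be a vertex of $Q$. It is a coordinatewise minimal point of $Q$, so $w\le1$. The indicator vector $\mathbf 1_{V_h}$ lies in $Q$ and gives an inequality that holds on all of $\Delta$. We may therefore assume that $w\ne\mathbf 1_{V_h}$ for all $h$.

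We claim that the minimum $\mu$ of $w$ on $V_h$ is zero. Minimality of $w$ excludes $\mu=1$. If $0<\mu<1$, then $w$ is a proper convex combination of $\mathbf 1_{V_h}$ and $(w-\mu\mathbf 1_{V_h})/(1-\mu)\in Q$, which is impossible.

So $w$ has a zero in each $V_h$. If $R$ is functional, choose such a zero in each implying set. The element of $V_r$ that they imply has weight 1. For both classes, the set $F:=\{v : 0<w_v<1\}$ therefore satisfies $|F\cap V_h|\le s_h$ for all $h$.

Consider the matrix whose rows are the vectors $\chi^e$ with $e\in R$ and $w(e)=1$. Since $w$ is a vertex, the columns indexed by $F$ are linearly independent. They contain a non-singular $|F|\times|F|$ submatrix $B$. This matrix is admissible, and $Bw_F$ is integral. By Cramer's rule, $nw$ is an $n$-cover for $n:=|\det B|$. □

**Lemma 6.** *Every admissible matrix $B$ satisfies*

$$|\det B|\le\prod_{h=3}^r(D/\kappa_h)^{\kappa_h},$$

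*where a factor with $\kappa_h=0$ is read as 1. If $k=1$, then $|\det B|\le t+1$.*

*Proof.* Expanding along a column with a single 1 preserves admissibility and the absolute determinant. We may thus assume that every column has at least two 1s. The order $N$ of $B$ then satisfies

$$2|G_1|\le N\le|G_1|+k+t.$$

Hence $|G_1|\le\min\{\kappa_1,k+t\}$ and $N\le D$.

The columns in $G_1\cup G_2$ form a submatrix $T$ of the incidence matrix of a bipartite multigraph. So $T$ is totally unimodular, and it remains so when unit columns are appended [10, Chapter 19].

Write every other column $v$ of $B$ as a sum of $d_v$ unit vectors, where $d_v$ is its number of 1s. Within each group, the numbers $d_v$ sum to at most $N\le D$. Multilinearity of the determinant and the inequality of arithmetic and geometric means give

$$|\det B|\le\prod_{h=3}^r\prod_{v\in G_h}d_v\le\prod_{h=3}^r\big(D/|G_h|\big)^{|G_h|}.$$

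The function $g\mapsto(D/g)^g$ increases on $[0,D/3]$, and $\kappa_h\le D/3$ for $h\ge3$. This proves the first bound.

Now let $k=1$. If $B=T$, then $|\det B|=1$. Otherwise, $B$ has exactly one further column $b$, and $\det B=\eta^\top b$ for the vector $\eta$ of cofactors of that column. We have $\eta\in\{0,\pm1\}^N$, and $\eta$ spans the left kernel of $T$. Its support is therefore a minimal dependent set of rows of $T$.

Regard the rows of $T$ as edges on the node set $G_1\cup G_2\cup\{o\}$, where a new node $o$ replaces each missing endpoint. After negating the columns in $G_2$, the matrix $T$ is an oriented incidence matrix of this multigraph with the column of $o$ deleted. Thus the support of $\eta$ is a cycle, possibly a loop.

At each node of this cycle other than $o$, the equation $\eta^\top T=0$ forces opposite signs on the two incident edges. Each sign therefore occurs at most $\lceil N/2\rceil\le t+1$ times in $\eta$. As $b$ is binary, $|\eta^\top b|\le t+1$. □

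### 4.2 Lower Bounds on the Rank

We obtain relations of large rank from sets of numbers that are determined by their additive relations.

**Definition 7.** Let $U=(U_1,\dots,U_r)$ be a family of finite non-empty sets of rational numbers. A *zero tuple* is a tuple in $U_1\times\dots\times U_r$ with sum zero. The family is *rigid* if the following conditions hold.

- (I) Every element of every $U_h$ occurs in position $h$ of a zero tuple.
- (II) If $f_h:U_h\to\mathbb R$ are functions such that $\sum_hf_h(u_h)$ has the same value on all zero tuples, then there is a $\mu\in\mathbb R$ such that $f_h(u)-\mu u$ is constant on $U_h$ for each $h$.

The *height* of the family is $H(U):=-\sum_h\min U_h$.

Rigidity and height do not depend on the order of the sets. Condition (I) implies

$$\max U_h-\min U_h\le H(U)\qquad\forall h\in[r].\tag{3}$$

**Observation 1.** A rigid family remains rigid if we add to one set a number that forms a zero tuple with elements of the other sets.

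Indeed, after subtracting $\mu u$ and suitable constants, the functions in (II) vanish on all old elements. Their common sum on zero tuples is then 0, so they also vanish on the new element.

**Lemma 8.** *Let $U$ be rigid, with $|U_h|\le s_h+1$ for all $h$, and suppose that one of its sets contains both 0 and 1. Then $\mathcal G(s)$ and $\mathcal F(s)$ each contain a relation of rank at least $H(U)$.*

*Proof.* For $\mathcal G(s)$, take $V_h:=U_h$ and let $R$ consist of all tuples with non-negative sum.

For $\mathcal F(s)$, first add the number $u^*:=-\sum_{h<r}\min U_h$ to $U_r$. The family remains rigid by Observation 1. Since $u^*=\min U_r+H(U)\ge\min U_r$, its height does not change. Take $V_h:=U_h$, and let $(u_1,\dots,u_{r-1})$ imply the least $u_r\in V_r$ with $\sum_hu_h\ge0$. Such an element exists because $u^*\in V_r$. The resulting relation $R$ contains all zero tuples, so the map is surjective by (I).

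In both cases, let $\bar p$ be the average of the incidence vectors of the zero tuples. Then $\bar p\in P(R)$, and all its coordinates are positive by (I). The linear function

$$p\mapsto\sum_{h\in[r]}\sum_{u\in V_h}u\,p_u$$

is non-constant on $\Delta$, non-negative on $P(R)$, and zero at $\bar p$. Hence $\bar p$ is not an interior point of $P(R)$ relative to the affine hull of $\Delta$.

Suppose that $P^{(m)}(R)=P(R)$. By Lemma 3, some reduced $n$-cover $w$ with $n\le m$ must be tight at $\bar p$. Thus $w(e)=n$ for every zero tuple $e$. By (II), there is a $\mu$ such that $w_u-\mu u$ is constant on each $V_h$. The number $\mu$ is an integer, since one set contains 0 and 1. It is non-zero, since otherwise the reduced cover $w$ would vanish.

In the functional case, the weights of $u^*$ and $\min U_r$ lie in $\{0,\dots,n\}$ and differ by $|\mu|H(U)$. Hence $m\ge n\ge H(U)$.

In the general case, take a zero tuple that uses the element 0 of the set containing 0 and 1, and replace this element by 1. The new tuple lies in $R$ and has weight $n+\mu$, so $\mu\ge1$. Since $w$ is reduced, $w_u=\mu(u-\min U_h)$ on $V_h$. Evaluating $w$ on a zero tuple gives $m\ge n=\mu H(U)\ge H(U)$. □

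For the rest of this subsection, assume $\kappa_r\ge1$. We construct rigid families with $|U_h|\le\kappa_h+1$. Lemma 8 applies to them after a reordering of the sets. Both constructions start from

$$U_1=\{0,1\},\qquad U_2=\{-1\},\qquad U_3=\{0,1\},\qquad U_h=\{0\}\quad(h\ge4).$$

This family is rigid, because its two zero tuples use all elements and force $f_1(1)-f_1(0)=f_3(1)-f_3(0)$.

We maintain a *current value* $\tau\ne0$ with $\tau\in U_1$ and $-\tau\in U_2$, beginning with $\tau=1$. By Observation 1, the following moves preserve rigidity.

- *Store:* add $\tau$ to a set $U_h$ with $h\ge3$.
- *Advance:* choose a non-zero sum $\tau'$ of one element from each of $U_1,U_3,\dots,U_r$. Add $-\tau'$ to $U_2$, then add $\tau'$ to $U_1$. The current value becomes $\tau'$.

We stop at the last advance and omit its addition to $U_1$. If the number of advances is between 1 and $t$, then $|U_1|,|U_2|\le t+1$. The final value satisfies

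$$H(U)\ge|\tau|.\tag{4}$$

For $\tau>0$, this holds because $-\tau\in U_2$ and all other sets contain 0. For $\tau<0$, it follows from (3) applied to $-1,-\tau\in U_2$.

**Lemma 9.** *Let $d_1,\dots,d_k$ be non-negative integers with $1\le\sum_jd_j\le t$. Then $\mathcal G(s)$ and $\mathcal F(s)$ each contain a relation of rank at least $\prod_{j=1}^k(1+d_j)$.*

*Proof.* We perform $k$ rounds. In round $j$, store the current value $\tau_j$ and advance successively to $2\tau_j,3\tau_j,\dots,(1+d_j)\tau_j$. Each new value is the sum of the previous one, which lies in $U_1$, and the stored number $\tau_j$.

The store of the first round is the element 1 already present in $U_3$. Distribute the other stores so that each $U_h$ with $h\ge3$ receives at most $\kappa_h$ in total. There are at most $t$ advances, and the final value is $\prod_j(1+d_j)$. Apply (4) and Lemma 8. □

**Example 1.** Take $r=3$, $t=k$ and $d_1=\dots=d_k=1$, and let $U_2$ be the implied set. We obtain the matrix with rows and columns $0,\dots,k$ given by $M_{00}=0$, $M_{ii}=i+1$ for $i\ge1$, and $M_{ij}=\max\{i,j\}$ for $i\ne j$. For $k=3$, it is

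$$M=\begin{pmatrix}0&1&2&3\\1&2&2&3\\2&2&3&3\\3&3&3&4\end{pmatrix}.$$

The rank is at least $2^k$. The inequality responsible for this is

$$\sum_{l=1}^{k+1}2^{l-1}z_l\le\sum_{i=1}^k2^{i-1}(x_i+y_i).$$

For large $r$, there is a second source of growth.

**Theorem 10** ([2])**.** *Let $\psi(d)$ be the largest absolute value of an entry of $A^{-1}$, taken over all invertible $A\in\{0,1\}^{d\times d}$. Then $\psi(d)=d^{(1/2+o(1))d}$.*

Put $\psi(0):=1$. By this theorem, there is an absolute constant $\delta>0$ with

$$\max\{2,\psi(\ell-1)\}\ge\big((\ell+1)!\big)^\delta\qquad\forall\ell\ge1.\tag{5}$$

**Lemma 11.** *The classes $\mathcal G(s)$ and $\mathcal F(s)$ each contain a relation of rank at least $\prod_{h=3}^r(h-1)^{\delta\kappa_h}$.*

*Proof.* We perform one round for each $j\in[\kappa_3]$. Put $\ell_j:=|\{h\ge3 : \kappa_h\ge j\}|$ and $d:=\ell_j-1$. First store the current value $\tau$ in $U_3$; in the first round it is already there. If $\psi(d)\le2$, advance to $2\tau$.

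Otherwise, choose an invertible $A\in\{0,1\}^{d\times d}$ and indices $a,b$ with $|(A^{-1})_{ab}|=\psi(d)$. Let $\xi$ be $\tau$ times column $b$ of $A^{-1}$, and add $\xi_i$ to $U_{3+i}$ for all $i\in[d]$.

We check that the family remains rigid. Each row $g$ of $A$ gives a zero tuple as follows. Take $A_{gi}\xi_i\in\{0,\xi_i\}$ from $U_{3+i}$. From $U_1\times U_2$, take $(0,-\tau)$ if $g=b$, and $(1,-1)$ otherwise. Take 0 from all remaining sets. Since $A$ has no zero column, Condition (I) holds.

For (II), we may assume as in Observation 1 that the functions vanish on all old elements. The $d$ tuples then show that the vector $(f_{3+i}(\xi_i))_{i\in[d]}$ lies in the kernel of $A$. Hence it is zero, which proves (II). We finish the round by advancing to $\xi_a$.

In either case, round $j$ multiplies $|\tau|$ by $\max\{2,\psi(\ell_j-1)\}$. For $h\ge3$, it adds at most one element to $U_h$, and only if $\kappa_h\ge j$. There are $\kappa_3\le t$ advances, so all size bounds hold. By (4) and (5), the height is at least

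$$\prod_{j=1}^{\kappa_3}\big((\ell_j+1)!\big)^\delta=\prod_{h=3}^r(h-1)^{\delta\kappa_h}.$$

Apply Lemma 8. □

### 4.3 The Worst-Case Rank

**Theorem 12.** *Let $r\ge3$ and $s_1,\dots,s_r\ge1$, and use the notation (2). Let $\bar n$ be the largest rank in $\mathcal G(s)$, or the largest rank in $\mathcal F(s)$. Then*

$$\max\big\{(1+\lfloor t/k\rfloor)^k,\ 2^{\min\{k,t\}}\big\}\ \le\ \bar n\ \le\ \prod_{h=3}^r(D/\kappa_h)^{\kappa_h},\tag{6}$$

*and $\bar n=t+1$ if $k=1$. Moreover, there is an absolute constant $\delta_0>0$ such that*

$$\delta_0\Lambda\le\ln\bar n\le2\Lambda,\qquad\text{where }\Lambda:=\sum_{h=3}^r\kappa_h\ln\frac{k+t}{\kappa_h}.\tag{7}$$

*Proof.* The upper bound in (6) follows from Lemmas 5 and 6. For the lower bound, apply Lemma 9 with $\min\{k,t\}$ of the $d_j$ equal to 1 and the others equal to 0. If $t\ge k$, apply it also with all $d_j=\lfloor t/k\rfloor$. For $k=1$, the lower bound meets the second bound of Lemma 6.

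For $h\ge3$, we have $(k+t)/\kappa_h\ge2$. Since $D\le2(k+t)$, it follows that $D/\kappa_h\le((k+t)/\kappa_h)^2$. Thus (6) gives $\ln\bar n\le2\Lambda$.

For the other direction, write

$$\Lambda=k\ln(1+t/k)+\sum_{h=3}^r\kappa_h\ln(k/\kappa_h).$$

The first term is at most $2\ln\bar n$ by (6). Indeed, if $t\ge k$, then $1+t/k\le(1+\lfloor t/k\rfloor)^2$. If $t<k$, then $k\ln(1+t/k)\le t\le2\ln2^t$.

For the second term, concavity of the logarithm gives

$$\sum_{h=3}^r\kappa_h\ln\frac{k}{\kappa_h(h-1)^2}\le k\ln\sum_{h=3}^r\frac1{(h-1)^2}\le0.$$

So the second term is at most $2\sum_{h\ge3}\kappa_h\ln(h-1)$, which is at most $(2/\delta)\ln\bar n$ by Lemma 11. This proves (7) with $\delta_0:=(2+2/\delta)^{-1}$. □

By Lemma 4, the class $\mathcal F(\alpha-1,\beta-1,\gamma-2)$ gives the quantitative form of Theorem 1.

**Corollary 13.** *Let $\alpha,\beta\ge2$ and $\gamma\ge3$, and let $k\le t$ be the two smallest of $\alpha-1$, $\beta-1$, $\gamma-2$. Let $\bar n(\alpha,\beta,\gamma)$ be the least $m$ such that $P^{(m)}(M)=BIP(M)$ for all matrices $M$ with at most $\alpha$ rows, $\beta$ columns and $\gamma$ distinct entries. Then*

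$$\Big(1+\Big\lfloor\frac tk\Big\rfloor\Big)^k\le\bar n(\alpha,\beta,\gamma)\le\Big(2+\frac{2t}k\Big)^k.$$

*The lower bound is exact for $k=1$. In the balanced case, $2^k\le\bar n(k+1,k+1,k+2)\le3^k$.*

The excluded matrices, those with one row, one column or at most two distinct entries, have rank 1 by Lemmas 5 and 6. With three distinct entries the rank is already unbounded, since $\bar n(\alpha,\beta,3)=\min\{\alpha,\beta\}$.

## 5 Integrality Gap of the Rank-m Closure

We now fix $m\ge1$ and compare $P^{(m)}(R)$ with $P(R)$. For $c\in\mathbb R^V_{\ge0}$ with $\min_{P(R)}c^\top p>0$, the *integrality gap* is the ratio

$$\min_{p\in P(R)}c^\top p\ \Big/\min_{p\in P^{(m)}(R)}c^\top p.$$

Throughout this section, let $\sigma:=(r-2)/2$ and $\lambda:=m+\sigma$.

### 5.1 Rounding Cost Vectors to Covers

The following argument extends Lovász's rounding [9] from 1-covers to $m$-covers.

**Lemma 14.** *For every relation $R$ and every $c\in\mathbb R^V_{\ge0}$,*

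$$\min_{p\in P^{(m)}(R)}c^\top p\ \ge\ \frac m\lambda\,\min_{p\in P(R)}c^\top p.$$

*Proof.* The claim is trivial if the minimum on the right is zero. Otherwise, scale $c$ so that this minimum is 1.

There are random variables $\theta_1,\dots,\theta_r$, each uniform on $[0,1]$, whose sum is always $r/2$. To construct them, let $\theta$ be uniform on $[0,1)$ and use pairs $(\theta,1-\theta)$. If $r$ is odd, also use one triple

$$\big(\theta,\ \operatorname{frac}(\theta+\tfrac12),\ 1-\operatorname{frac}(2\theta)\big),$$

where $\operatorname{frac}$ denotes the fractional part. The sum of this triple is $3/2$.

Put $w_v:=\lfloor\lambda c_v+\theta_h\rfloor$ for $v\in V_h$. Then $w$ is a non-negative integer vector with expectation $\lambda c$. For every $e\in R$,

$$w(e)>\lambda c(e)+\frac r2-r\ge m-1,$$

so $w(e)\ge m$. By Lemma 3, every $p\in P^{(m)}(R)$ satisfies $w^\top p\ge m$ for every outcome. Taking expectations gives $\lambda c^\top p\ge m$. □

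### 5.2 Addition Tables

Ordinary addition of integers shows that the factor is best possible. Let $q$ be a positive even integer, and put $L:=\lambda q$. Define

$$V_1:=[L],\qquad V_2,\dots,V_{r-1}:=\{0,\dots,q\},\qquad V_r:=[L+(r-2)q].$$

Let $R_q$ be the functional relation $v_r=v_1+\dots+v_{r-1}$. We call $V_2,\dots,V_{r-1}$ the *middle sets*. Define $\hat p\in\Delta$ as follows.

- On $V_1$ and on $V_r$, the elements $1,\dots,L$ have value $1/L$. The other elements of $V_r$ have value 0.
- On each middle set, the elements $0,\dots,q-1$ have value $m/L$. The element $q$ has the remaining value $1-m/\lambda$.

**Lemma 15.** *We have $\hat p\in P^{(m)}(R_q)$.*

*Proof.* Let $w$ be a reduced $n$-cover with $n\le m$. For each middle set $V_h$, let $C_h\ne\emptyset$ be the set of its elements of weight zero. Put

$$g_h:=|\{0,\dots,q-1\}\setminus C_h|,\qquad g:=\sum_{h=2}^{r-1}g_h.$$

Every non-negative integer below $\max C_h$ either lies in $C_h$ or is counted by $g_h$. Therefore

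$$\max C_h\le|C_h|-1+g_h.\tag{8}$$

For $i=0,\dots,n-1$, define

$$A_i:=\{v\in V_1 : w_v\le i\},\qquad B_i:=\{v\in V_r : v\le L,\ w_v\le n-1-i\}.$$

The set $A_i$ is non-empty because $w$ is reduced. The sumset $S_i:=A_i+C_2+\dots+C_{r-1}$ is disjoint from $B_i$, since a common element would give a tuple of $R_q$ of weight at most $n-1$.

Finite non-empty sets of integers satisfy $|A+C|\ge|A|+|C|-1$, because $A+\min C$ and $\max A+C$ share exactly one element. Moreover, $S_i$ and $B_i$ both lie in $[L+\sum_h\max C_h]$. Hence

$$|A_i|+\sum_{h=2}^{r-1}(|C_h|-1)+|B_i|\ \le\ |S_i|+|B_i|\ \le\ L+\sum_{h=2}^{r-1}\max C_h.$$

Together with (8), this gives $|A_i|+|B_i|\le L+g$.

The total weight of $V_1$ is $\sum_i(L-|A_i|)$. The total weight of the elements $1,\dots,L$ of $V_r$ is $\sum_i(L-|B_i|)$. The middle sets contribute at least $mg/L$ to $w^\top\hat p$. Consequently,

$$L\,w^\top\hat p\ \ge\ \sum_{i=0}^{n-1}\big(2L-|A_i|-|B_i|\big)+mg\ \ge\ nL+(m-n)g\ \ge\ nL.$$

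Lemma 3 completes the proof. □

**Theorem 16.** *For all $r\ge3$ and $m\ge1$, the supremum of the integrality gap of the rank-$m$ closure, over all relations on $r$ sets and all non-negative costs with positive optimum, is*

$$1+\frac{r-2}{2m}.$$

*The supremum over functional relations is the same. In particular, it equals $1+1/(2m)$ for bipartite implication polytopes.*

*Proof.* Lemma 14 gives the upper bound $\lambda/m=1+(r-2)/(2m)$. For the lower bound, consider $R_q$ with the costs

$$c_v:=\begin{cases}\max\{0,\,mq-v\}&\text{if }v\in V_1,\\ q-v&\text{if }v\text{ lies in a middle set},\\ \max\{0,\,v-\sigma q\}&\text{if }v\in V_r.\end{cases}$$

Every $e=(v_1,\dots,v_r)\in R_q$ satisfies

$$c(e)\ge mq+2\sigma q-\sigma q+v_r-\sum_{h<r}v_h=L.$$

On the other hand,

$$c^\top\hat p=\frac1L\left(\frac{mq(mq-1)}2+2\sigma m\,\frac{q(q+1)}2+\frac{mq(mq+1)}2\right)=mq\Big(1+\frac\sigma L\Big).$$

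By Lemma 15, the gap is at least $(\lambda/m)/(1+\sigma/L)$. This tends to $\lambda/m$ as $q\to\infty$. The statement for matrices follows from Lemma 4. □

The theorem has a geometric form that does not refer to costs.

**Corollary 17.** *Let $\rho:=2m/(2m+r-2)$. Every relation $R$ on $r$ sets satisfies*

$$P(R)\subseteq P^{(m)}(R)\subseteq\rho\,P(R)+(1-\rho)\,\Delta.$$

*No larger $\rho\le1$ has this property, even for functional relations.*

*Proof.* The set on the right is a polytope contained in $\Delta$, so it suffices to compare the minima of linear functions $c^\top p$. Adding a constant to $c$ on one set $V_h$ changes $c^\top p$ by the same amount on all of $\Delta$. We may therefore assume that $c$ has minimum zero on every $V_h$.

The minimum over the set on the right is then $\rho\min_{P(R)}c^\top p$, and Lemma 14 gives the inclusion. The same inclusion with a larger $\rho$ would bound the integrality gap by $1/\rho<\lambda/m$, contrary to Theorem 16. □

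## 6 Conclusion

We have given a quantitative form of the convex-hull theorem for the bipartite implication polytope and extended it to arbitrary relations. An exact description can require exponentially many blocks in a single inequality. For the minimization of non-negative costs over one such polytope, however, $m$ blocks always give at least the fraction $2m/(2m+1)$ of the optimum, and this fraction cannot be improved.

The worst-case gap is exact for all $r$ and $m$. The worst-case rank is determined exactly only for $k\le1$. For matrices with $k\ge2$, a constant factor remains open in the base of the bounds. In particular, we do not know the growth rate of $\bar n(k+1,k+1,k+2)$ between $2^k$ and $3^k$.

## References

[1] Ron Aharoni, Ron Holzman, and Michael Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16(2):149–174, 1996.

[2] Noga Alon and Van H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

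[3] Andreas Bärmann, Alexander Martin, and Oskar Schneider. The bipartite boolean quadric polytope with multiple-choice constraints. arXiv:2009.11674, 2020.

[4] Henning Bruhn and Dieter Rautenbach. Maximal determinants of combinatorial matrices. *Linear Algebra and its Applications*, 553:37–57, 2018.

[5] Robert Burlacu, Patrick Gemander, and Tobias Kuen. The bipartite implication polytope: Conditional relations over multiple sets of binary variables. Preprint, version of June 17, 2026.

[6] Alberto Del Pia and Zihong Xu. The one-skeleton of multilinear polytopes and their standard relaxations. arXiv:2611.15785, 2026.

[7] Delbert R. Fulkerson. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1:168–194, 1971.

[8] Johan Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[9] László Lovász. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok*, 26:209–264, 1975.

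[10] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[11] Sihong Shao and Yishan Wu. The Boolean polynomial polytope with multiple choice constraints. arXiv:2405.14207, 2024.
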